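\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\expl}{expl}
\DeclareMathOperator{\Rel}{Rel}

\title{Target Debit without Intermediate Regrets:\\
A One-Round Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When alternating counterfactual regret minimization (CFR) learns from partial
public feedback, the regret it records can differ from its regret in the full
game.  The central theorem of Guo and Ye bounds the exploitability of the
weighted average by the recorded regret, a one-sided error called
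\emph{target debit}, and a correction for alternation.  We give a shorter,
self-contained proof with the same constants.  It fixes two pure best
responses at the outset and sums one scalar inequality over the rounds.  The
only fact needed about the game tree follows from watching the value of the
current node during a single play.  The argument has no local-to-external
regret reduction, no separate alternating bridge, and no auxiliary averaged
strategy.  The same two steps also prove Guo and Ye's zero-debit property of
complete coverage and their controller guarantee.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Counterfactual regret minimization (CFR) solves a zero-sum game by running one
learner at each information set and averaging the resulting strategies
\citep{zinkevich2007}.  A solver can save work by evaluating only some public
chance outcomes in each round.  If it takes these outcomes in a fixed order,
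the feedback is in general biased, and small recorded regret no longer
certifies the average.  \citet[Theorem~1]{guo2026} restore a certificate by
charging each learner for the amount by which its cumulative feedback falls
short of the truth.

Their proof passes through three reductions.  Recorded local regret is
converted to true local regret, local regret to external regret, and external
regret to exploitability.  Alternation leaves a remainder in the last
reduction, which they control by a vector summation by parts and a new convex
combination of the iterates.

A matrix game shows how to avoid these stages.  Let a row $x$ and a column $y$
be best responses to the final averages.  Twice the exploitability is the
weighted mean of $u(x,y_t)-u(x_t,y)$.  Join these two profiles by changing one
strategy at a time:
\[
(x,y_t)\longrightarrow(x_t,y_t)\longrightarrow(x_{t+1},y_t)
\longrightarrow(x_{t+1},y)\longrightarrow(x_t,y).
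\]
The payoff drops on the first and third steps are single entries of the
players' true feedback vectors.  The drop on the second step is the payoff
decrease that appears in the theorem.  The drop on the fourth step telescopes
over $t$.  In a game tree, each of the two entries becomes a sum of entries,
and nothing else changes.

We make two contributions.  \textbf{(i)} We prove the target-debit theorem at
full strength along this path, starting from the definition of counterfactual
feedback.  \textbf{(ii)} We reuse the proof to obtain the two results that
Guo and Ye need for their controller.  All three statements are theirs, and
the elementary devices we use are classical; Section~\ref{sec:related} gives
the sources.

\section{Delivered and Target Feedback under Alternation}
\label{sec:setting}

\paragraph{Game and counterfactual rows.}
The game is finite, two-player, and zero-sum, with payoffs $u_0=u$ and
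$u_1=-u$.  It has perfect recall: all nodes of an information set are preceded
by the same sequence of their owner's information sets and actions.  As usual,
behavioral strategies are identified with their realization plans, in which
$u$ is bilinear and averages are taken \citep{vonstengel1996}.  Set
\[
\expl(x,y)=\tfrac12\Bigl[\max_{x'}u(x',y)-\min_{y'}u(x,y')\Bigr],
\qquad
\Omega_0=\max_{x,x',y}\{u(x,y)-u(x',y)\}.
\]
No play meets an information set twice, so $u$ is affine in each local action
distribution separately.  Moving these distributions to vertices one at a
time shows that a best response can be taken pure.

For a behavioral profile $\sigma$ and a node $n$, let $V_i^\sigma(n)$ be the
expected payoff of player $i$ when play starts at $n$ and follows $\sigma$.
Let $\pi_{-i}^\sigma(n)$ be the product of the chance and opponent
probabilities on the path to $n$, and let $na$ be the child of $n$ under
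action $a$.  The centered counterfactual row at an information set $I$ of
player $i$ is
\begin{equation}
g_I^\sigma(a)=\sum_{n\in I}\pi_{-i}^\sigma(n)
\bigl[V_i^\sigma(na)-V_i^\sigma(n)\bigr].
\label{eq:row}
\end{equation}

\paragraph{Alternating execution and output.}
The solver produces strategies $x_1,\ldots,x_{T+1}$ and $y_1,\ldots,y_T$, with
player zero updating first in each round.  The \emph{target row} $g_{I,t}$ is
Equation~\ref{eq:row} evaluated at $(x_t,y_t)$ if player zero owns $I$, and at
$(x_{t+1},y_t)$ if player one does.  Player zero's payoff decrease is
\[
d_t=\pos{u(x_t,y_t)-u(x_{t+1},y_t)}.
\]
Given weights $0=w_0\le w_1\le\cdots\le w_T$ with $W_T=\sum_{t=1}^Tw_t>0$, the
output is $(\bar x_T^w,\bar y_T^w)=W_T^{-1}\sum_{t=1}^Tw_t(x_t,y_t)$.

\paragraph{Delivered rows.}
The learner at $I$ receives a \emph{delivered row} $h_{I,t}$, whose error is
$\epsilon_{I,t}=h_{I,t}-g_{I,t}$.  In \citet{guo2026}, this row keeps $B$ of
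the $N$ outcomes at a public cut, scales their contributions by $N/B$, and
keeps terms outside the cuts exactly.  Here the strategies and the vectors
$h_{I,t}$ may be arbitrary, so every execution that they call event-faithful
is covered.  Write
\[
H_I=\sum_{t=1}^Tw_th_{I,t},\qquad
E_I=\sum_{t=1}^Tw_t\epsilon_{I,t},\qquad
\psi(z)=\pos{\max_a\{-z(a)\}}.
\]
Delivered regret is $\widehat{\mathcal R}_T^w=\sum_I\pos{\max_aH_I(a)}$,
where $I$ ranges over the information sets of both players.

\section{Target Debit from a One-Round Inequality}
\label{sec:theory}

The main theorem comes first, and its proof depends on nothing that follows
it.

\begin{theorem}[Target-debit bound; {\citealp[Theorem~1]{guo2026}}]
\label{thm:main}
Every execution described in Section~\ref{sec:setting} satisfies
\begin{equation}
\boxed{
\expl(\bar x_T^w,\bar y_T^w)\le\frac1{2W_T}
\left[\widehat{\mathcal R}_T^w+\sum_I\psi(E_I)
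+\Omega_0w_T+\sum_{t=1}^Tw_td_t\right].}
\label{eq:main}
\end{equation}
\end{theorem}

\paragraph{Proof.}
\emph{One play of the game.}
For a pure strategy $s$ of player $i$, let $\Rel(s)$ consist of the
information sets $I$ of $i$ such that $s$ prescribes every action of $i$ on
the way to $I$.  By perfect recall, this condition is the same at all nodes
of $I$.  For every profile $\sigma$,
\begin{equation}
u_i(s,\sigma_{-i})-u_i(\sigma)=\sum_{I\in\Rel(s)}g_I^\sigma(s(I)).
\label{eq:play}
\end{equation}
Indeed, play the game with $(s,\sigma_{-i})$ and watch $V_i^\sigma$ at the
current node.  It starts at $u_i(\sigma)$ and ends at the payoff of $i$, so
the left side is its expected total change.  A move by chance or the opponent
is drawn as under $\sigma$ and has expected change zero.  A node $n\in I$ of
player $i$ is visited with probability $\pi_{-i}^\sigma(n)$ if $I\in\Rel(s)$
and never otherwise, and the move there changes the value by
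$V_i^\sigma(n\,s(I))-V_i^\sigma(n)$.  Summing over $n$ gives the right side by
Equation~\ref{eq:row}.

\medskip\noindent
\emph{One round of the solver.}
Fix pure best responses $x$ to $\bar y_T^w$ and $y$ to $\bar x_T^w$.  Let
$\mathcal O=\Rel(x)\cup\Rel(y)$, let $a_I$ be the action they prescribe at
$I$, and put
\[
f_t=u(x_t,y)-\min_{x'}u(x',y)\in[0,\Omega_0].
\]
Along the path in Section~\ref{sec:introduction},
\begin{align*}
u(x,y_t)-u(x_t,y)
={}&\bigl[u(x,y_t)-u(x_t,y_t)\bigr]
+\bigl[u(x_t,y_t)-u(x_{t+1},y_t)\bigr]\\
&+\bigl[u(x_{t+1},y_t)-u(x_{t+1},y)\bigr]
+\bigl[f_{t+1}-f_t\bigr].
\end{align*}
Equation~\ref{eq:play}, for players zero and one respectively, evaluates the
first and third brackets.  The second is at most $d_t$.  Multiply by $w_t$
and use $w_tf_t\ge w_{t-1}f_t$:
\begin{equation}
w_t\bigl[u(x,y_t)-u(x_t,y)\bigr]
\le\sum_{I\in\mathcal O}w_tg_{I,t}(a_I)+w_td_t
+\bigl(w_tf_{t+1}-w_{t-1}f_t\bigr).
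\label{eq:round}
\end{equation}
Sum over $t$, using bilinearity on the left and $g=h-\epsilon$ on the right:
\begin{equation}
2W_T\expl(\bar x_T^w,\bar y_T^w)
\le\sum_{I\in\mathcal O}\bigl[H_I(a_I)-E_I(a_I)\bigr]
+\sum_{t=1}^Tw_td_t+w_Tf_{T+1}.
\label{eq:sum}
\end{equation}
Finally, $f_{T+1}\le\Omega_0$, and the term indexed by $I$ is at most
$\pos{\max_aH_I(a)}+\psi(E_I)$.  This bound is nonnegative, so we may sum it
over all $I$. \hfill$\square$

\paragraph{Why the intermediate stages disappear.}
A pure best response selects one coordinate $a_I$ in each row of a set
$\mathcal O$ that does not depend on $t$.  Once this selection is fixed,
weighting the rounds and subtracting the error are linear operations on
scalars.  True local regret and external regret are therefore never formed,
and no inequality is needed to pass between them.
Table~\ref{tab:comparison} lists the resulting changes.
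Equation~\ref{eq:sum} also shows that only the rows in $\mathcal O$ need to be
charged.

\begin{table}[ht]
\caption{The stages of the original proof and what remains of each.}
\label{tab:comparison}
\centering\small
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
Stage in \citet{guo2026} & In the proof above\\
\midrule
Policy-difference identity for behavioral comparators, from expanding
terminal probabilities and regrouping the factors
& Only the pure case, read from Equation~\ref{eq:row} along one play\\
\addlinespace
Local-to-external reduction: bound the comparator's mixtures and reaches,
then take suprema
& Removed; there are no mixtures or reach coefficients to bound\\
\addlinespace
Transfer between two positive local regrets
& The equality $g=h-\epsilon$ at one coordinate\\
\addlinespace
Bridge from two external regrets to the gap, with a maximized remainder
& No separate stage; the path passes through both evaluated profiles\\
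\addlinespace
Vector summation by parts, a count of its coefficients, and construction of a
feasible auxiliary plan
& The inequality $w_tf_t\ge w_{t-1}f_t$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Complete coverage and the budgeted controller}
\label{sec:controller}

The two companion results concern particular learners.  Fix a row and omit
$I$.  Starting from $z_0=0$, signed regret matching (RM) sets
$z_t=z_{t-1}+h_t$, and RM+ sets $z_t=\pos{z_{t-1}+h_t}$.  In both cases put
\[
r_t=\pos{z_t}=\pos{z_{t-1}+h_t}.
\]
The local strategy $p_t$ is proportional to $r_{t-1}$, or uniform if
$r_{t-1}=0$.  Delivered rows are now assumed centered, meaning
$\ip{p_t}{h_t}=0$; hence $\ip{r_{t-1}}{h_t}=0$.  A round has \emph{complete
coverage} if it evaluates all public outcomes ($B=N$), so that
$h_{I,t}=g_{I,t}$ for every $I$.

\begin{proposition}[Zero debit; {\citealp[Proposition~1]{guo2026}}]
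\label{prop:complete}
Under RM or RM+, a round with complete coverage has $\epsilon_{I,t}=0$ for
all $I$ and $d_t=0$.
\end{proposition}

\paragraph{Proof.}
Only $d_t=0$ needs an argument.  Each coordinate of $r_t-r_{t-1}$ lies between
zero and the same coordinate of $h_t$, so
\[
\ip{r_t}{h_t}=\ip{r_t-r_{t-1}}{h_t}\ge\norm{r_t-r_{t-1}}_2^2.
\]
Thus either $\ip{r_t}{h_t}>0$, or $r_t=r_{t-1}$ and $p_{t+1}=p_t$.  In both
cases $\ip{p_{t+1}}{h_t}\ge0$.  Draw a pure strategy $s$ of player zero by
sampling each $s(I)$ independently from $p_{I,t+1}$.  The event $I\in\Rel(s)$
depends only on choices at earlier information sets and is independent of
$s(I)$.  Taking expectations in Equation~\ref{eq:play} at $\sigma=(x_t,y_t)$
gives
\[
u(x_{t+1},y_t)-u(x_t,y_t)
=\sum_{I\text{ of player zero}}\Pr[I\in\Rel(s)]\,\ip{p_{I,t+1}}{g_{I,t}}.
\]
Every term is nonnegative because $g_{I,t}=h_{I,t}$. \hfill$\square$

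\paragraph{The controller.}
Divide the rounds into blocks $\mathcal B_k$ of length $m$, ending at
$T_k=km$.  Define the block charges and their total by
\[
q_k=\sum_I\psi\Bigl(\sum_{t\in\mathcal B_k}w_t\epsilon_{I,t}\Bigr)
+\sum_{t\in\mathcal B_k}w_td_t,
\qquad Q_K=\sum_{k=1}^Kq_k.
\]
A block is either complete in every round or \emph{partial}.  A partial block
has a finite envelope $\bar q_k\ge q_k$, and its charge may be settled at any
later time.  Fix a nonnegative nondecreasing budget $b$ and an integer
$\ell\ge1$.  The controller may make block $k$ partial only if the settled
charges total at most $b(T_k)$ and fewer than $\ell$ earlier partial blocks
are unsettled.  Otherwise it runs a complete block.  Such a block is assumed
to be always available, so the controller is well defined.  Let
$R_K^{(\ell)}$ be the sum of the $\ell$ largest envelopes of partial blocks up
to $K$, or of all of them if there are fewer.

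\begin{theorem}[Controller bound; {\citealp[Theorem~2]{guo2026}}]
\label{thm:controller}
Suppose $\norm{h_{I,t}}_2\le G_I$ for all $t$, and put $C_R=\sum_IG_I$ and
$T=T_K$.  For RM+, and for RM with constant weights, every settlement order
gives $Q_K\le b(T)+R_K^{(\ell)}$ and
\begin{equation}
\boxed{
\expl(\bar x_T^w,\bar y_T^w)\le
\frac{C_Rw_T\sqrt T+\Omega_0w_T+b(T)+R_K^{(\ell)}}{2W_T}.}
\label{eq:controller}
\end{equation}
\end{theorem}

\paragraph{Proof.}
Complete blocks have charge zero by Proposition~\ref{prop:complete}, so
$Q_K=0$ if no block is partial.  Otherwise consider the moment when the last
partial block up to $K$ was admitted.  The charges settled by then total at
most $b(T)$.  The other partial blocks, including this one, number at most
$\ell$.  Hence $Q_K\le b(T)+R_K^{(\ell)}$.  Since $\psi$ is subadditive, we
also have $\sum_I\psi(E_I)+\sum_tw_td_t\le Q_K$.

In each row, $0\le r_t\le\pos{r_{t-1}+h_t}$ and $\ip{r_{t-1}}{h_t}=0$ give
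$\norm{r_t}_2^2\le\norm{r_{t-1}}_2^2+G_I^2$, so $\norm{r_T}_2\le G_I\sqrt T$.
For RM+, $h_t\le r_t-r_{t-1}$ coordinatewise.  As in Equation~\ref{eq:round},
this gives $w_th_t\le w_tr_t-w_{t-1}r_{t-1}$, and so $H_I\le w_Tr_T$.  For RM
with constant weights, $H_I=w_Tz_T\le w_Tr_T$.  In either case
$\widehat{\mathcal R}_T^w\le C_Rw_T\sqrt T$, and Theorem~\ref{thm:main}
finishes the proof. \hfill$\square$

\section{Related Work}
\label{sec:related}

The closest work is \citet{guo2026}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know.

\paragraph{Counterfactual decompositions.}
\citet{zinkevich2007} bound external regret by local regrets through an
induction over information sets.  \citet{farina2019} and \citet{morrill2021}
give other recursive treatments, and the notes of \citet{tardos2024} run the
induction with a pure comparator.  Equation~\ref{eq:play} is the pure case of
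a known identity, stated for example by \citet{zhou2020} and \citet{li2026}.
Following a value function along a play is the performance-difference
argument of \citet{kakade2002}; \citet{tian2020} and \citet{bai2022} use
related decompositions in imperfect-information games.  The sets in $\Rel(s)$
are the relevant information sets of \citet{kuhn1953}.  That only rows reached
by the comparator matter is also visible in the bounds of \citet{farina2019}
and \citet{zhou2020}.

\paragraph{Alternation and increasing weights.}
\citet{farina2019} observed that the usual link from regret to exploitability
fails under alternation.  \citet{burch2019} repaired it with a
payoff-improvement term.  Their calculation corresponds to the first three
steps of our path.  It treats exact feedback, averages $x_{t+1}$ in place of
$x_t$, and imports the local-to-external bound.  Telescoping a bounded
nonnegative quantity against increasing weights is standard in first-order
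methods; see \citet{gao2021}.  We apply it to the payoff against one fixed
best response.

\paragraph{Regret matching.}
The payoff monotonicity in Proposition~\ref{prop:complete} goes back to
\citet{burch2019}, and improvement bounds in terms of the squared motion of
the regret vector appear in \citet{anagnostides2025}.  The norm estimate in
Theorem~\ref{thm:controller} is the usual one for regret matching
\citep{hart2000}.  The weighted RM+ bound was proved for linear weights by
\citet{tammelin2015}.

\section{Limitations and Conclusion}
\label{sec:conclusion}

\paragraph{Conclusion.}
The target-debit theorem is Equation~\ref{eq:round} summed over the rounds.
Perfect recall makes a pure strategy select whole information sets, and
monotone weights make the last step of the path telescope.  The theorem needs
no property of the learner or of the public cut.

\paragraph{Scope and limitations.}
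The original proof is also elementary, and our gain lies in the stages that
are removed.  We do not improve the constants or the convergence rate.
Theorem~\ref{thm:main} holds for any delivered rows, but it is useful only
when their regret and debit are small.  We do not revisit Guo and Ye's
equal-metadata separation, their component-resolved certificates, or their
experiments.

\begin{thebibliography}{99}

\bibitem[Anagnostides et~al.(2025)]{anagnostides2025}
I.~Anagnostides, E.~Tewolde, B.~H. Zhang, I.~Panageas, V.~Conitzer, and
T.~Sandholm.
Convergence of regret matching in potential games and constrained
optimization. arXiv:2510.17067, 2025.

\bibitem[Bai et~al.(2022)]{bai2022}
Y.~Bai, C.~Jin, S.~Mei, and T.~Yu.
Near-optimal learning of extensive-form games with imperfect information.
In \emph{ICML}, 2022. arXiv:2202.01752.

\bibitem[Burch et~al.(2019)]{burch2019}
N.~Burch, M.~Morav\v{c}\'{\i}k, and M.~Schmid.
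Revisiting CFR$^+$ and alternating updates.
\emph{Journal of Artificial Intelligence Research}, 64:429--443, 2019.

\bibitem[Farina et~al.(2019)]{farina2019}
G.~Farina, C.~Kroer, and T.~Sandholm.
Online convex optimization for sequential decision processes and
extensive-form games. In \emph{AAAI}, 2019. arXiv:1809.03075.

\bibitem[Gao et~al.(2021)]{gao2021}
Y.~Gao, C.~Kroer, and D.~Goldfarb.
Increasing iterate averaging for solving saddle-point problems.
In \emph{AAAI}, 2021. arXiv:1903.10646.

\bibitem[Guo and Ye(2026)]{guo2026}
J.~Guo and L.~Ye.
CFR without unbiasedness: Debit-budgeted public feedback.
arXiv:2608.14761, 2026.

\bibitem[Hart and Mas-Colell(2000)]{hart2000}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
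In \emph{ICML}, 2002.

\bibitem[Kuhn(1953)]{kuhn1953}
H.~W. Kuhn.
Extensive games and the problem of information.
In \emph{Contributions to the Theory of Games II}, pages 193--216.
Princeton University Press, 1953.

\bibitem[Li and Huang(2026)]{li2026}
B.~Li and L.~Huang.
When are we near Nash? Certifying solutions in general-sum games.
arXiv:2610.29300, 2026.

\bibitem[Morrill et~al.(2021)]{morrill2021}
D.~Morrill, R.~D'Orazio, R.~Sarfati, M.~Lanctot, J.~R. Wright, A.~Greenwald,
and M.~Bowling.
Hindsight and sequential rationality of correlated play.
In \emph{AAAI}, 2021. arXiv:2012.05874.

\bibitem[Tammelin et~al.(2015)]{tammelin2015}
O.~Tammelin, N.~Burch, M.~Johanson, and M.~Bowling.
Solving heads-up limit Texas hold'em. In \emph{IJCAI}, 2015.

\bibitem[Tardos(2024)]{tardos2024}
\'E.~Tardos.
Learning in extensive form games.
Notes for CS~6840, Lecture~38, Cornell University, 2024.

\bibitem[Tian et~al.(2020)]{tian2020}
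Y.~Tian, Q.~Gong, and T.~Jiang.
Joint policy search for multi-agent collaboration with imperfect information.
In \emph{NeurIPS}, 2020. arXiv:2008.06495.

\bibitem[von Stengel(1996)]{vonstengel1996}
B.~von Stengel.
Efficient computation of behavior strategies.
\emph{Games and Economic Behavior}, 14(2):220--246, 1996.

\bibitem[Zhou et~al.(2020)]{zhou2020}
Y.~Zhou, T.~Ren, J.~Li, D.~Yan, and J.~Zhu.
Lazy-CFR: Fast and near-optimal regret minimization for extensive games with
imperfect information. In \emph{ICLR}, 2020. arXiv:1810.04433.

\bibitem[Zinkevich et~al.(2007)]{zinkevich2007}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione.
Regret minimization in games with incomplete information.
In \emph{NeurIPS}, 2007.

\end{thebibliography}

\end{document}
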